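# Deciding Whether a Multiplicity Tree Automaton Counts Tuples of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicity tree automata can be learned efficiently in Angluin's model, but the automaton obtained may have weights of both signs even when the target merely counts something in its input. We show that it is decidable whether a multiplicity tree automaton with rational weights computes the total number of answers of finitely many monadic second-order queries selecting tuples of nodes. In particular, for series of polynomial growth, it is decidable whether the weights can be taken in ℕ. To our knowledge this was open even for words, where only the commutative case had been settled. The criterion is that the values are integers and that iterated differences along pumped trees are eventually nonnegative. We also extend to trees Schützenberger's theorem on integer series of polynomial growth. Our decision procedure comes with no complexity bound. The growth restriction cannot be dropped: without it, the existence of an equivalent automaton with weights in ℕ is undecidable, already for word automata of dimension 7.

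**Keywords:** multiplicity tree automata, recognizable tree series, polynomial growth, nonnegative weights, monadic second-order queries.

## 1 Introduction

Habrard and Oncina [HO06] showed that multiplicity tree automata can be identified from membership and equivalence queries, and Marušić and Worrell [MW15] later sharpened their bounds. The motivation was to learn nondeterministic models, with information extraction in view, and the example given is a series which counts the occurrences of a symbol. However, the learner works over a field. Its output may have negative and fractional weights, so that the runs of the automaton cancel one another and need not correspond to anything in the document.

In this paper, we ask when such an automaton really counts something. The usual formalism for extraction from trees is that of monadic second-order (MSO) queries selecting tuples of nodes. We call *counting series* the total number of answers of finitely many such queries. These are exactly the series of polynomial growth that have an automaton with weights in ℕ. Nonnegative values do not suffice: the square of the difference between the numbers of occurrences of two constants is not a counting series.

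On words, deciding whether integer weights can be replaced by weights in ℕ is an old question. Soittola [Soi76] characterized the one-letter case, and Karhumäki [Kar77] studied polynomials in the numbers of occurrences of the letters. Lopez [Lop25] corrected Karhumäki's characterization and proved decidability for series that are both commutative and of polynomial growth, leaving the general question open. Dörfler and Ikenmeyer [DI24] studied the related closure properties. Integer series of polynomial growth on words were described by Schützenberger [Sch62], and Colcombet et al. [CDL23] related their degree to the number of variables of MSO queries. For trees, Gallot et al. [GLN26] obtained such a description when the weights are already in ℕ.

We prove the following results.

- A nonzero recognizable tree series with integer values grows either exponentially or as $\Theta(n^k)$ for an integer $k$. In the second case it is an integer combination of counts of queries with at most $k$ variables (Theorem 1).
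- In that case, it is a counting series if and only if its iterated differences along pumped trees are eventually nonnegative (Theorem 2).
- It is decidable whether an automaton with rational weights computes a counting series. If it does, one can compute queries with the least possible number of variables (Theorem 3).
- Without a growth assumption, it is undecidable whether a word automaton with integer weights is equivalent to one with weights in ℕ (Theorem 4).

Our main tool is a variant of the hierarchical generator of [HO06], in which linear dependence is replaced by an order. It is a tree counterpart of the residual transducers of [CDL23, Lop25]. Ordering residuals, and obtaining a necessary positivity condition by pumping, are ideas found in Lopez's work. The new point is that a condition of this kind is sufficient.

Section 2 gives the background. Section 3 introduces ordered generators and proves the two characterizations. Section 4 presents the decision algorithm and the undecidability result.

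## 2 Background

### 2.1 Recognizable Tree Series

Let $F$ be a finite ranked alphabet with at least one constant. We write $|t|$ for the number of nodes of a tree $t$. A *context* is a tree with exactly one occurrence of an extra constant $\Box$. We denote by $t\cdot c$ the result of substituting a tree or context $t$ for $\Box$ in $c$, and we put $c^0=\Box$ and $c^{n+1}=c^n\cdot c$. Words are trees over one constant and unary symbols.

Following [BR82], a *multiplicity tree automaton* (MTA) is a triple $(V,\mu,\lambda)$. Here $V$ is a finite-dimensional vector space, over ℚ unless stated otherwise, $\mu(f):V^p\to V$ is multilinear for each symbol $f$ of arity $p$, and $\lambda$ is a linear form. A tree evaluates to a row vector $\mu(t)$ and a context to a matrix $\mu(c)$, with $\mu(t\cdot c)=\mu(t)\mu(c)$. The series $S(t)=\mu(t)\lambda$ is called *recognizable*. Its *growth* is the function $n\mapsto\max_{|t|\le n}|S(t)|$.

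The least dimension of an MTA for $S$ is the rank of the Hankel matrix $(S(t\cdot c))_{t,c}$ [BL83, HO06]. In a minimal MTA, the vectors $\mu(t)$ span $V$ and the forms $\mu(c)\lambda$ span its dual. Over ℚ, minimization is effective and equivalence is decidable [KMW17, Sei90].

A row of a Hankel matrix of finite rank is determined by its entries in a fixed finite set of columns. Hence a recognizable series with finitely many values has finitely many rows, and its level sets are regular.

A matrix is *tame* if each of its eigenvalues is zero or a root of unity. An MTA is tame if all the matrices $\mu(c)$ are.

We regard a series on contexts as a series on trees over $F\cup\{\Box\}$ which vanishes outside the contexts. The symbol $\Box$ is then an ordinary constant, and a fresh symbol serves as the hole. All our inductions therefore range over all alphabets.

### 2.2 Counting Series

A *query* is an MSO formula $\varphi$ whose free variables range over nodes. We denote by $\#\varphi(t)$ its number of satisfying assignments in $t$, which is 0 or 1 for a sentence. We use freely the effective equivalence of MSO and finite tree automata [CDG+97].

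**Definition 1.** For $R\in\{\mathbb N,\mathbb Z,\mathbb Q\}$, let $\mathcal C_k(R)$ be the set of finite sums $\sum_i\rho_i\,\#\varphi_i$, where $\rho_i\in R$ and each $\varphi_i$ has at most $k$ free variables. For $k<0$, put $\mathcal C_k(R)=\{0\}$. A *counting series* is an element of some $\mathcal C_k(\mathbb N)$.

A series in $\mathcal C_k(\mathbb Q)$ has growth $O(n^k)$. If a series $D$ on contexts is in $\mathcal C_k(R)$, then so is $c\mapsto D(c_0\cdot c)$ for each fixed context $c_0$. To see this, sum over the finitely many ways of placing some of the variables in $c_0$.

A finite list of queries has a *counting representation* $\mu$, with weights in ℕ. For each query $\varphi$, take a complete deterministic bottom-up automaton which reads trees marked with the variables of $\varphi$ and accepts the satisfying assignments. The coordinates of the representation are the triples $q=(\varphi,Y,s)$, where $Y$ is a set of free variables of $\varphi$ and $s$ is a state of its automaton. The *level* of $q$ is $|Y|$. The number $\mu(t)_q$ counts the placements of $Y$ in $t$ that lead to $s$.

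The entry of $\mu(c)$ from $(\varphi,Y,s)$ to $(\varphi',Y',s')$ is zero unless $\varphi=\varphi'$ and $Y\subseteq Y'$. In that case it counts the placements of $Y'\setminus Y$ outside the hole that lead from $s$ to $s'$. Thus $\mu(c)$ is block triangular with respect to levels. Its *diagonal part*, formed by the entries between equal levels, is the 0/1 matrix of a function. In particular the representation is tame.

Let $S$ be a combination of the counts of the listed queries, with final form $\lambda_S$. For a vector $v$, define a series on contexts by
$$S[v](c)=v\,\mu(c)\,\lambda_S .$$
We write $S[q]$ when $v$ is the unit vector at $q$. Suppose that $S$ uses coefficients in $R$ and queries with at most $k$ variables. The description of $\mu(c)$ gives
$$v\text{ has entries in }R\text{ and vanishes on levels}<l\quad\Longrightarrow\quad S[v]\in\mathcal C_{k-l}(R).\tag{1}$$

### 2.3 Pumping Schemes

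**Definition 2.** A *scheme* $\pi$ with $j\ge0$ loops consists of contexts $e_1,\dots,e_j$, called its loops, and a tree in which $j$ extra unary symbols $X_1,\dots,X_j$ occur once each. The tree $\pi(n_1,\dots,n_j)$ is obtained by replacing each $X_i$ with $e_i^{n_i}$. We put
$$\Delta^n_\pi S=\sum_{\varepsilon\in\{1,2\}^j}(-1)^{\varepsilon_1+\dots+\varepsilon_j}\,S\big(\pi(\varepsilon_1n,\dots,\varepsilon_jn)\big).$$

For $j=0$, a scheme is a tree and $\Delta^n_\pi S=S(\pi)$. A statement holds for *sufficiently divisible* $n$ if it holds for all positive multiples of some integer. We order $\mathbb Q[n]$ by eventual comparison, so a nonzero polynomial is positive when its leading coefficient is.

**Lemma 1.** Let $\pi$ have $j$ loops, and let $S$ be given by an MTA in which the matrices of these loops are tame.

(a) There is a computable polynomial $\partial_\pi S\in\mathbb Q[n]$ such that $\Delta_\pi^nS=n^j\,\partial_\pi S(n)$ for sufficiently divisible $n$.

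(b) This polynomial is constant if $S\in\mathcal C_j(\mathbb Q)$, and zero if $S\in\mathcal C_{j-1}(\mathbb Q)$.

(c) If $S$ has polynomial growth and also has an automaton with nonnegative real weights, then $\partial_\pi S\ge0$. This applies to every counting series.

*Proof.* The value $S(\pi(n_1,\dots,n_j))$ is a multilinear function of the matrices $\mu(e_i)^{n_i}$. So $\Delta_\pi^nS$ is the value of that function at the matrices $\mu(e_i)^{2n}-\mu(e_i)^n$. For sufficiently divisible $n$, tameness gives $\mu(e_i)^n=P_i(n)$ for a computable polynomial matrix $P_i$. Since $P_i(2n)-P_i(n)$ is divisible by $n$, (a) follows. Part (b) follows from the growth bounds, because the trees involved have size $O(n)$.

For (c), take a nonnegative automaton $(\mu',\lambda')$ and delete the states that occur in no run of nonzero weight. Each entry of $\mu'(e_i)^n$ is then at most a constant times $S(t\cdot e_i^n\cdot c)$ for some fixed $t$ and $c$. Hence the spectral radius of $\mu'(e_i)$ is at most 1. By the Perron–Frobenius theorem, its eigenvalues of modulus 1 are roots of unity.

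Thus $\mu'(e_i)^n=P_i'(n)+O(\theta^n)$ for sufficiently divisible $n$, with $P_i'$ polynomial and $\theta<1$. Each entry of $P_i'$ is constant or has a positive leading coefficient, so $P_i'(2n)-P_i'(n)$ is eventually nonnegative. Therefore $\Delta^n_\pi S$ is nonnegative up to an exponentially small error, which excludes $\partial_\pi S<0$. ∎

The polynomial $\partial_\pi S$ does not depend on the chosen MTA, and it is linear in $S$.

As an example, take a binary symbol $f$ and constants $a,b$. Let $x$ and $y$ count the occurrences of $a$ and $b$. The series $S=(x-y)^2+1$ is positive everywhere. However, a scheme with loops $f(\Box,a)$ and $f(\Box,b)$ gives $\partial_\pi S=-2$, so $S$ is not a counting series.

Now take $T=(x-5)^2$. A scheme with one loop containing $\alpha$ occurrences of $a$, and with $x_0$ occurrences elsewhere, gives $\partial_\pi T=3\alpha^2n+2\alpha(x_0-5)\ge0$. Two loops give $2\alpha\alpha'\ge0$. By Theorem 2 below, $T$ is a counting series, although adding an $a$ can decrease its value.

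## 3 Ordered Generators and Counting Series

### 3.1 Ordered Hierarchical Generators

Let $\preceq$ be a quasi-order on trees which is *compatible*, meaning that $t'\preceq t$ implies $t'\cdot c\preceq t\cdot c$. A tree $t$ is *reducible* if $t'\preceq t$ for some $t'$ with $|t'|<|t|$. A *branch* is an infinite sequence of trees with $t_{i+1}=t_i\cdot c_i$ and $c_i\ne\Box$.

**Lemma 2.** If every branch contains a reducible tree, then the set $B$ of irreducible trees is finite and closed under subtrees. Moreover, every tree $t$ satisfies $b\preceq t$ for some $b\in B$.

*Proof.* By compatibility, a tree with a reducible subtree is reducible. There are finitely many trees of each height, and a tree of height $h+1$ has an immediate subtree of height $h$. If $B$ were infinite, König's lemma would therefore give a branch inside $B$. The last assertion follows by induction on $|t|$. ∎

We call $B$ an *ordered hierarchical generator*. Its *border* is the finite set of trees $f(b_1,\dots,b_p)$ with all $b_i\in B$, constants included. The next lemma rebuilds a series from its differences on the border.

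**Lemma 3.** Let $S$ have integer values, let $B$ be a finite set of trees, and let $k,l\ge0$. Suppose that for each border tree $s$ there is $\bar s\in B$ such that
$$D_s(c)=S(s\cdot c)-S(\bar s\cdot c)$$
belongs to $\mathcal C_{k-1}(\mathbb N)+\mathcal C_{l-1}(\mathbb Z)$. Then $S\in\mathcal C_k(\mathbb N)+\mathcal C_l(\mathbb Z)$.

*Proof.* Define representatives bottom-up by $\operatorname{rep}(f(t_1,\dots,t_p))=\bar s$, where $s=f(\operatorname{rep}(t_1),\dots,\operatorname{rep}(t_p))$. This is a finite automaton, so $S\circ\operatorname{rep}\in\mathcal C_0(\mathbb Z)$.

For a node $v$ of $t$, let $s_v$ be the border tree met at $v$. Let $c(t,v)$ be obtained from $t$ by replacing the subtree at $v$ with $\Box$, and each subtree hanging to the left of the path from the root to $v$ with its representative.

Replace subtrees by their representatives in postorder. The step at $v$ turns $s_v\cdot c(t,v)$ into $\bar s_v\cdot c(t,v)$. Consequently
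$$S(t)=S(\operatorname{rep}(t))+\sum_vD_{s_v}(c(t,v)).$$
It remains to check that, for a border tree $s$ and a query $\varphi$ with $m$ variables, the series $t\mapsto\sum_{v:\,s_v=s}\#\varphi(c(t,v))$ is in $\mathcal C_{m+1}(\mathbb N)$.

Each node of $c(t,v)$ is named uniquely by a node $u$ of $t$ and a tag from a fixed finite set. The tag says either that the node is $u$ itself, or which node it is in the representative placed at $u$. The valid names, their labels and their child relations are MSO definable from $v$, as is the condition $s_v=s$. For each choice of $m$ tags, $\varphi$ thus translates into a query on $t$ with free variables $v,u_1,\dots,u_m$. The required series is the sum of their counts. ∎

To apply Lemma 2 we must find, on every branch, a context that can be removed. The next two lemmas provide one, and compare the effect of removing it with the effect of pumping it. Inequalities are entrywise, and $0\cdot\infty=0$.

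**Lemma 4.** Fix a counting representation $\mu$ and a branch. There are a tree $b$, a context $e\ne\Box$, contexts $a_0,a_1,\dots$ and a vector $w$ over $\mathbb N\cup\{\infty\}$ such that every $b\cdot e\cdot a_m$ lies on the branch, and the vectors
$$w_{m,p}=\mu(b\cdot e^{p+1}\cdot a_m)-\mu(b\cdot e^p\cdot a_m)\qquad(m,p\ge0)$$
have the following properties:

1. $0\le w_{m,p}\le w$;
2. $w_{m,0}$ tends to $w$ as $m\to\infty$;
3. $w$ vanishes on level 0, and every $w_{m,p}$ agrees with $w$ on level 1.

*Proof.* Put $e_{i,m}=c_i\cdots c_{m-1}$, so that $t_m=t_i\cdot e_{i,m}$. The space $\mathbb N\cup\{\infty\}$ is compact. After a diagonal extraction, we may therefore assume that $A_i=\lim_m\mu(e_{i,m})$ exists for every $i$.

As $\mathbb N\cup\{\infty\}$ is well ordered, Dickson's lemma gives $i<i'$ with $\mu(t_i)\le\mu(t_{i'})$ and $A_i\le A_{i'}$. Put
$$b=t_i,\qquad e=e_{i,i'},\qquad M=\mu(e),\qquad A=A_{i'},\qquad\delta=\mu(b\cdot e)-\mu(b)\ge0.$$
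Taking limits in $e_{i,m}=e\cdot e_{i',m}$ gives
$$MA=A_i\le A.\tag{2}$$

Let $a_0,a_1,\dots$ list the contexts $e_{i',m}$, starting late enough that their matrices agree with $A$ on all its finite entries. Then $\mu(a_m)\le A$. Put $w=\delta A$. By (2),
$$0\le w_{m,p}=\delta M^p\mu(a_m)\le\delta M^pA\le w .$$
This proves 1, and 2 is immediate.

On level 0, the vector $\mu(t)$ has a single 1 for each query and zeros elsewhere. Since $\delta\ge0$, it vanishes on level 0, and so does $w$. The level 1 part of $w_{m,p}$ therefore depends only on $\delta$ and the diagonal parts $M^\circ$ and $A^\circ$. By (2) we have $M^\circ A^\circ\le A^\circ$. Both sides are matrices of functions, so they are equal. Hence the level 1 part of $w_{m,p}$ is independent of $m$ and $p$, which proves 3. ∎

We write $w^1$ for the finite vector which agrees with $w$ on level 1 and is zero elsewhere.

A scheme over $F\cup\{\Box\}$ is *proper* if the constant $\Box$ occurs exactly once in its tree and in none of its loops. If $\pi$ is not proper, then $\partial_\pi D=0$ for every series $D$ on contexts, because no instance of $\pi$ with exponents at least 2 is a context.

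**Lemma 5.** Keep the notation of Lemma 4, and let $\pi$ be a proper scheme with $j-1$ loops. There are a scheme $\pi^+$ over $F$ with $j$ loops and vectors $u(n)$ such that $0\le u(n)\le w$, the vector $u(n)$ agrees with $w$ on level 1, and
$$\partial_{\pi^+}S(n)=\sum_q u_q(n)\;\partial_\pi S[q](n)\tag{3}$$
for every combination $S$ of the listed counts and sufficiently divisible $n$. If $S$ uses only queries with at most $j$ variables, then
$$\partial_{\pi^+}S=\partial_\pi S[w^1].\tag{4}$$

*Proof.* Replace $\Box$ in $\pi$ with $X_j(b)\cdot a_0$, and let the new loop be $e$. Put
$$u(n)=\frac{\mu(b\cdot e^{2n}\cdot a_0)-\mu(b\cdot e^n\cdot a_0)}{n}=\frac1n\sum_{p=n}^{2n-1}w_{0,p}.$$
Lemma 4 gives the stated properties of $u(n)$. By definition $\Delta^n_{\pi^+}S=n\,\Delta^n_\pi S[u(n)]$, which is (3).

For (4), the coordinates of level 0 contribute nothing, since $u_q(n)=0$. If $q$ has level at least 2, then $S[q]\in\mathcal C_{j-2}(\mathbb Q)$ by (1), so $\partial_\pi S[q]=0$ by Lemma 1(b). Only level 1 remains. ∎

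### 3.2 Series of Polynomial Growth

We first allow coefficients of both signs. The trace argument in the next lemma is classical for words. For trees, we must also handle products of two vectors from the same invariant subspace.

**Lemma 6.** Let $(V,\mu)$ be tame and spanned by the vectors $\mu(t)$. For every linear form $\lambda$, the series $t\mapsto\mu(t)\lambda$ belongs to some $\mathcal C_k(\mathbb Q)$.

*Proof.* We use induction on $\dim V$, the case $V=0$ being trivial. Call *ideal* a subspace stable under all the $\mu(c)$, and let $I$ be a minimal nonzero ideal. Since trees span $V$, each $\mu(f)$ takes values in $I$ as soon as one argument is in $I$. Thus $V/I$ is a tame representation, and the claim holds for forms vanishing on $I$.

Let $\rho(c)$ be the restriction of $\mu(c)$ to $I$. These maps span a unital algebra with a faithful simple module, so this algebra is simple. The kernel of its trace form is a two-sided ideal not containing the identity, hence is zero. Therefore $\rho(c)$ is determined by the traces of $\rho(c\cdot c_i)$, for finitely many fixed contexts $c_i$.

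By tameness these traces are integers of absolute value at most $\dim I$. So $\rho$ takes finitely many values. Its entries are recognizable series on contexts, and hence each condition $\rho(c)=X$ is MSO definable.

For a tree $d$ with two distinguished holes, define a linear map $\Phi_d:V\to\operatorname{End}(I)$ by placing a vector of $V$ in the first hole and a vector of $I$ in the second. Let $J$ be the intersection of all the kernels, with $J=V$ if there is no such $d$. It is an ideal, and finitely many of the kernels suffice to define it. Each $\Phi_d(\mu(t))$ is a value of $\rho$. Thus $\mu(t)$ takes finitely many values modulo $J$, and forms vanishing on $J$ give series in $\mathcal C_0(\mathbb Q)$.

If $I\cap J=0$, every form is the sum of one vanishing on $I$ and one vanishing on $J$, and we are done.

Otherwise $I\subseteq J$ by minimality, so each $\mu(f)$ vanishes when two arguments are in $I$. Choose a complement $U$ of $I$, and write $\mu(t)=u(t)+\iota(t)$ with $u(t)\in U$ and $\iota(t)\in I$. For $t=f(t_1,\dots,t_p)$, let $\eta(t)$ be the component in $I$ of $\mu(f)(u(t_1),\dots,u(t_p))$. Multilinearity gives
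$$\iota(t)=\eta(t)+\sum_{i=1}^p\iota(t_i)\,\rho\big(f(t_1,\dots,t_{i-1},\Box,t_{i+1},\dots,t_p)\big).$$
Hence $\iota(t)=\sum_v\eta(t_v)\rho(c_v)$, where $t=t_v\cdot c_v$ is the decomposition at the node $v$.

The coordinates of $u$ are combinations of counts, by induction. Each coordinate of $\eta(t_v)\rho(c_v)$ is therefore a fixed combination of products of counts in the subtrees below $v$, under MSO conditions on $v$. Such a product, summed over $v$, is again a count: take the conjunction of the condition and the relativized queries, with disjoint variables and with $v$ free. So the coordinates of $\iota$ are combinations of counts too. ∎

**Lemma 7.** Let $S\in\mathcal C_k(\mathbb Q)$ have integer values, with $k\ge0$.

(a) We have $S\in\mathcal C_k(\mathbb Z)$.

(b) If $\partial_\pi S=0$ for every scheme with $k$ loops, then $S\in\mathcal C_{k-1}(\mathbb Z)$.

*Proof.* Both claims are clear for $k=0$. Let $k\ge1$, and put $l=k$ in case (a) and $l=k-1$ in case (b). Say that $t'\preceq t$ if $c\mapsto S(t\cdot c)-S(t'\cdot c)$ is in $\mathcal C_{l-1}(\mathbb Z)$. This is a compatible quasi-order.

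Given a branch, apply Lemma 4 to the queries defining $S$. The difference associated with $b\cdot e\cdot a_0$ and $b\cdot a_0$ is $D=S[w_{0,0}]$. It has integer values, and it belongs to $\mathcal C_{k-1}(\mathbb Q)$ by (1).

In case (b), let $\pi$ be a proper scheme with $k-1$ loops. Since $D-S[w^1]\in\mathcal C_{k-2}(\mathbb Q)$, Lemma 1(b) and (4) give $\partial_\pi D=\partial_{\pi^+}S=0$.

In both cases, induction gives $D\in\mathcal C_{l-1}(\mathbb Z)$, so the branch contains a reducible tree. Lemmas 2 and 3 give $S\in\mathcal C_0(\mathbb N)+\mathcal C_l(\mathbb Z)=\mathcal C_l(\mathbb Z)$. ∎

**Theorem 1.** Let $S\ne0$ be a tree series with integer values, recognizable over ℚ.

1. If its minimal MTA is not tame, its growth is $2^{\Theta(n)}$.
2. Otherwise there is a least $k$ such that $S\in\mathcal C_k(\mathbb Z)$. Its growth is then $\Theta(n^k)$, and $\partial_\pi S\ne0$ for some scheme with $k$ loops.

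Given an MTA for $S$, one can decide which case holds and, in the second case, compute $k$.

*Proof.* In a minimal MTA, use as coordinates a basis of forms $\mu(c_i)\lambda$. The vectors $\mu(t)$ then have integer coordinates. They generate a lattice of full rank, stable under every $\mu(e)$. So each $\mu(e)$ has a characteristic polynomial with integer coefficients.

If some $\mu(e)$ is not tame, Kronecker's theorem gives an eigenvalue of modulus greater than 1. By minimality, the entries of $\mu(e)^n$ are fixed linear combinations of finitely many values $S(t\cdot e^n\cdot c)$. This gives an exponential lower bound. An exponential upper bound holds for every MTA.

In the tame case, Lemmas 6 and 7(a) show that $k$ exists. By Lemmas 7(b) and 1(b), some scheme with $k$ loops has $\partial_\pi S$ equal to a nonzero constant $\gamma$. For sufficiently divisible $n$, one of the $2^k$ trees in $\Delta_\pi^nS$ then satisfies $|S(t)|\ge2^{-k}|\gamma|n^k$. These trees have size $O(n)$ and the growth function is nondecreasing, so the growth is $\Theta(n^k)$.

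For effectiveness, run two searches in parallel. One looks for a context whose matrix is not tame. The other looks for an integer $k$, an expression of $S$ in $\mathcal C_k(\mathbb Z)$, and a scheme with $k$ loops, all with tame matrices, such that $\partial_\pi S\ne0$. Exactly one search succeeds, and Lemma 1(b) certifies that the $k$ found is least. ∎

### 3.3 Removing the Negative Coefficients

We write $S=g+h$, where $g$ is a counting series, and lower the number of variables of $h$ one unit at a time.

When a context is removed from a tree far along a branch, some coordinates of the difference are arbitrarily large. They can compensate for a bounded negative contribution. To carry this information through the induction, we add a second counting series $g'$ which may receive an arbitrarily large coefficient.

**Lemma 8.** Let $0\le j\le k$, let $g,g'\in\mathcal C_k(\mathbb N)$, and let $h\in\mathcal C_j(\mathbb Z)$. Suppose that every scheme $\pi$ with $j$ loops satisfies
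$$\partial_\pi g'=0\quad\Longrightarrow\quad\partial_\pi(g+h)\ge0.\tag{5}$$
Then, for all large integers $K$,
$$S_K=g+Kg'+h\ \in\ \mathcal C_k(\mathbb N)+\mathcal C_{j-1}(\mathbb Z).$$

*Proof.* We use induction on $j$.

For $j=0$, the series $h$ has finitely many values and regular level sets. If $K\ge\max|h|$, then (5) gives $S_K(t)\ge0$ for all $t$. Write $g+Kg'$ as a sum of counts, with repetitions. Order all the answers first by the index of their query, and then lexicographically using the preorder of the nodes. For fixed $m$, having at least $m$ predecessors is an MSO property of an answer. On trees where $h=-m<0$, keep only these answers. On trees where $h=m>0$, add $m$ answers by means of sentences. This shows that $S_K\in\mathcal C_k(\mathbb N)$.

Now let $j\ge1$, and put $\mathcal K=\mathcal C_{k-1}(\mathbb N)+\mathcal C_{j-2}(\mathbb Z)$. Say that $t'\preceq t$ if
$$\big(c\mapsto S_K(t\cdot c)-S_K(t'\cdot c)\big)\in\mathcal K\quad\text{for all large }K.$$
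This is a compatible quasi-order. It is enough to show that every branch contains a reducible tree. Indeed, Lemma 2 then gives a finite generator, every large $K$ works for all of its finitely many border trees, and Lemma 3 concludes.

Fix a branch, and apply Lemma 4 to the queries defining $g$, $g'$ and $h$. Let $w^\infty$ be the 0/1 vector marking the infinite coordinates of $w$. Let $w^{\rm fin}$ be $w$ with these coordinates set to zero. Define three series on contexts:
$$\hat g=g[w^{\rm fin}],\qquad \hat g'=g[w^\infty]+g'[w^{\rm fin}+w^\infty],\qquad \hat h=h[w^1].$$
By (1), we have $\hat g,\hat g'\in\mathcal C_{k-1}(\mathbb N)$ and $\hat h\in\mathcal C_{j-1}(\mathbb Z)$.

*These series satisfy (5) for schemes with $j-1$ loops.* Let $\pi$ be such a scheme, which we may assume proper, and suppose that $\partial_\pi\hat g'=0$. All the polynomials $\partial_\pi g[q]$ and $\partial_\pi g'[q]$ are nonnegative by Lemma 1(c). Hence
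$$\partial_\pi g[q]=0\ \text{ if }w_q=\infty,\qquad\partial_\pi g'[q]=0\ \text{ if }w_q>0.$$
Since $0\le u(n)\le w$, equations (3) and (4) give
$$\partial_{\pi^+}g'=0,\qquad\partial_{\pi^+}g\le\partial_\pi\hat g,\qquad\partial_{\pi^+}h=\partial_\pi\hat h.$$
Applying (5) to $\pi^+$, we obtain
$$\partial_\pi(\hat g+\hat h)\ge\partial_{\pi^+}(g+h)\ge0 .$$

*The branch contains a reducible tree.* By induction, there is $K_0\ge1$ with $\hat g+K_0\hat g'+\hat h\in\mathcal K$. Choose $m$ so large that $v=w_{m,0}$ agrees with $w$ on its finite coordinates and is at least $K_0$ on the others. The difference associated with $b\cdot e\cdot a_m$ and $b\cdot a_m$ is
$$\begin{aligned}S_K[v]={}&(\hat g+K_0\hat g'+\hat h)+g[v-w^{\rm fin}-K_0w^\infty]\\&+g'[Kv-K_0(w^{\rm fin}+w^\infty)]+h[v-w^1].\end{aligned}$$
For $K\ge K_0$, the vectors in the second and third terms are nonnegative and vanish on level 0. The vector in the last term vanishes on levels 0 and 1. By (1), all four terms are in $\mathcal K$. Thus $b\cdot a_m\preceq b\cdot e\cdot a_m$, as required. ∎

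**Theorem 2.** Let $S$ be a tree series with integer values, recognizable over ℚ, and of growth $O(n^k)$ for an integer $k\ge0$. The following are equivalent.

1. $S\in\mathcal C_k(\mathbb N)$.
2. $S$ has an automaton with weights in ℕ.
3. $S$ has an automaton with nonnegative real weights.
4. $\partial_\pi S\ge0$ for every scheme $\pi$ with at most $k$ loops.

*Proof.* By Theorem 1 we have $S\in\mathcal C_k(\mathbb Z)$, so all the polynomials $\partial_\pi S$ are defined. The counting representation shows that 1 implies 2, which implies 3. By Lemma 1(c), 3 implies 4.

Assume 4. We show by downward induction that $S\in\mathcal C_k(\mathbb N)+\mathcal C_j(\mathbb Z)$ for $j=k,\dots,-1$. This holds for $j=k$. If $S=g+h$ is such a decomposition for some $j\ge0$, then Lemma 8 with $g'=0$ gives one for $j-1$. The case $j=-1$ is statement 1. ∎

## 4 Decision Algorithm

By Theorems 1 and 2, a recognizable series which is not a counting series always has a finite witness of this fact. Algorithm 1 searches simultaneously for such a witness and for a list of queries.

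```
Algorithm Count(A)
input:  an MTA A over Q, computing a series S
output: a list of queries whose counts add up to S, or NO

1. Minimize A. If S = 0, return the empty list.
2. For m = 1, 2, ..., examine all trees, contexts, schemes and
   lists of queries having a description of length at most m.
   a. If S(t) is not an integer for some tree t, return NO.
   b. If the matrix of some context is not tame, return NO.
   c. If ∂π S < 0 for some scheme π, return NO.
   d. If, for some k, the counts of a list of queries with at
      most k variables add up to S, and ∂π S ≠ 0 for some
      scheme π with k loops, return this list.
   (Steps c and d only use schemes whose loops have tame matrices.)
```
*Algo. 1: Deciding whether an MTA computes a counting series.*

**Theorem 3.** Algorithm Count halts on every MTA over ℚ and decides whether it computes a counting series. If so, the largest number of variables in the returned queries is the least possible. In particular, for tree series of polynomial growth given by an MTA over ℚ, the existence of an automaton with weights in ℕ is decidable.

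*Proof.* Every test is effective, by Lemma 1(a) and the decidability of equivalence.

Suppose that $S\ne0$ is a counting series. It has integer values, its minimal MTA is tame by Theorem 1, and all the $\partial_\pi S$ are nonnegative by Lemma 1(c). So the algorithm never returns NO. Let $k$ be its degree of growth. Theorem 2 gives a list of queries with at most $k$ variables, and Theorem 1 gives a scheme as in step d. The algorithm therefore returns a list. Whichever $k$ is found in step d, Lemma 1(b) shows that fewer variables cannot suffice.

Suppose that $S$ is not a counting series, so that step d never applies. If steps a and b never apply either, then $S$ has integer values and, by Theorem 1, polynomial growth. Theorem 2 then provides a scheme for step c.

The last assertion follows from the equivalence of 1 and 2 in Theorem 2. ∎

**Corollary 1.** Let $S$ be recognizable over ℚ, and accessible through membership queries and equivalence queries with MTAs as hypotheses. One can decide whether $S$ is a counting series and, if so, find MSO queries whose counts add up to $S$. The number of oracle calls is polynomial in the sizes of the minimal MTA and of the largest counterexample.

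*Proof.* Learn an MTA for $S$ as in [HO06, MW15]. Then run Count, which makes no oracle call. ∎

The corollary does not bound the running time of the second phase. Also, the MSO queries found have the right number of answers, but counts alone do not determine which tuples a hidden query selects.

Theorem 3 contrasts with the nonnegativity of the values, which is undecidable for polynomial growth. Indeed, if $P$ is an integer polynomial in the letter counts of a word, then $P^2-1$ is everywhere nonnegative exactly when $P$ has no root in natural numbers. This is Hilbert's tenth problem.

We finally show that the last assertion of Theorem 3 fails without the growth assumption. The reduction is close in spirit to Monniaux's for polyhedral invariants [Mon19], where a finite invariant exists precisely when a machine halts. Here no guards are available, so errors are accumulated and amplified instead.

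**Theorem 4.** Given a finite alphabet and a word automaton of dimension 7 with integer weights, it is undecidable whether there is an equivalent automaton with weights in ℕ. This holds even when all values of the series are nonnegative. It also holds with nonnegative rational or real weights in place of ℕ.

*Proof.* A FRACTRAN program is a nonempty list of positive fractions with a starting positive integer $x_0$. At each step, the current integer is multiplied by the first fraction that gives an integer. The program halts if there is no such fraction. Halting is undecidable [Con87]. After multiplying all numerators by a new prime, we may assume that every infinite computation is unbounded.

Let $p$ be a common denominator of the fractions. The fraction applied to $pn+r$, with $0\le r<p$, depends only on $r$. Let $R$ be the set of residues for which some fraction applies. For $r\in R$, the successor of $pn+r$ is $\alpha_rn+\beta_r$, with $\alpha_r,\beta_r\in\mathbb N$.

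The letters are $a$ and $b_r$ for $r\in R$. Three registers $(x,y,E)$ start at $(x_0,0,0)$ and are updated by
$$\begin{aligned}a&:\ (x,y,E)\mapsto(x,\ y+1,\ \Lambda E),\\ b_r&:\ (x,y,E)\mapsto(\alpha_ry+\beta_r,\ 0,\ \Lambda E+(py+r-x)^2).\end{aligned}$$
The positive integer $\Lambda$ is chosen below. Let $S$ give the final value of $E$. The updates are linear in $E$ and $z=(1,x,y,x^2,xy,y^2)$, so $S$ has an integer automaton of dimension 7. Its values are nonnegative.

Let $s$ be the sum of the coordinates of $z$. The updates of $z$ have nonnegative coefficients, and each letter multiplies $s$ by at most a computable constant $C$. Put $Y=E-s$. A letter sends $Y$ to $\Lambda Y+\Lambda s+\ell(z)$, where the linear form $\ell$ does not depend on $\Lambda$. Choose $\Lambda\ge2C$ so large that every $\Lambda s+\ell$ has nonnegative coefficients. Then:

- in the coordinates $(Y,z)$, all letter matrices and the final form $E=Y+s$ have entries in ℕ;
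- every letter multiplies the ratio $E/s$ by at least 2.

Say that an *error* occurs when $b_r$ is read with $py+r\ne x$. The series $S$ vanishes exactly on the words without error. Such words follow the computation of the program, each block $a^nb_r$ spelling out the current integer $pn+r$.

*Suppose that the program does not halt.* There are error-free words $ua^nb_r$ with $n$ arbitrarily large, and changing $n$ creates an error. So the set of zeros of $S$ is not regular. An automaton with nonnegative real weights has a regular set of zeros, hence no such automaton computes $S$.

*Suppose that the program halts.* The set $U$ of error-free words that are empty or end with some $b_r$ is then finite. Every word with an error factors uniquely as $ua^nb_rv$, where $u\in U$ and the displayed $b_r$ is its first error. For fixed $u$ and $r$, the exponent $n$ ranges over a cofinite set $N_{u,r}$.

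After $ua^nb_r$, with $n\in N_{u,r}$, we have $E=(pn+r-x_u)^2>0$ and $s=O((n+1)^2)$, where $x_u$ is the value of $x$ after $u$. So $E/s$ is bounded below by a positive constant, uniformly over the finitely many pairs $(u,r)$. Hence there is an $L$ such that $Y\ge0$ after any $L$ further letters.

If an integer polynomial $P$ is nonnegative on a cofinite set $N\subseteq\mathbb N$, then $\sum_{n\in N}P(n)a^n$ has an automaton with weights in ℕ. This is because $P(n_0+n)$ has nonnegative coefficients for large $n_0$. We apply this remark to two kinds of words.

- For fixed $u,r$ and $v$ with $|v|<L$, the value $S(ua^nb_rv)$ is an integer polynomial in $n$, nonnegative on $N_{u,r}$.
- For fixed $u,r$ and $v_1$ with $|v_1|=L$, each coordinate of $(Y,z)$ after $ua^nb_rv_1$ is such a polynomial. The value $S(ua^nb_rv_1v_2)$ is the sum of these seven coordinates, each multiplied by a series in $v_2$ that has an automaton with weights in ℕ.

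Thus $S$ is a finite sum of concatenation products of series having automata with weights in ℕ. It therefore has such an automaton itself. ∎

One can multiply the letter matrices in this proof by a small positive rational and normalize, which turns $S$ into a probability distribution on words. So it is also undecidable whether a rational stochastic language in the sense of [DE08], given by an automaton over ℚ, has an automaton with nonnegative weights.

## 5 Conclusion

We have characterized the multiplicity tree automata over ℚ that count the tuples selected by MSO queries, and shown that this property is decidable. For integer series of polynomial growth, the only obstruction to removing negative weights is a negative iterated difference along a pumping scheme. For unrestricted growth, the question is undecidable already on words.

The proof uses König's and Dickson's lemmas, and we have given no bound on the running time or on the size of the queries produced. Finding such bounds is the natural next step towards using the result in inference. Another question is whether, on words, a counting series that is an integer combination of first-order counts is always a sum of first-order counts. Our generators need not be aperiodic, so the present construction does not answer it.
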